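\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ta}{t^{\ast}}
\newcommand{\tha}{\theta^{\ast}}
\newcommand{\Ua}{U^{\ast}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\Tht}{\widetilde{\Theta}}
\newcommand{\E}{\mathbb{E}}

\title{Tight quantum query bounds for the proximal operator\\ of the $\ell_1$ induced matrix norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal operator of the $\ell_1$ or $\ell_\infty$ induced norm of an $n\times m$ matrix can be approximated by bisection (Cohen, 2020) and computed exactly in $\mathcal O(nm)$ operations (Condat, 2026). No classical algorithm does better, even for one entry at constant precision. We show that a quantum algorithm does. For a matrix with entries in $[-1,1]$, it finds any entry of the solution within $\delta$ using $\Ot(\sqrt{nm/\delta})$ queries. It finds the slack variable and all the thresholds within $\delta$, as Cohen's algorithm does, using $\Ot(\sqrt{nm(n+m)/\delta})$ queries. Capped at $nm$, both bounds are optimal up to logarithmic factors in $n$, $m$ and $\delta$ simultaneously.
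\end{abstract}

\section{Introduction}

\subsection{Problem statement and result}

Write $U_j$ for the $j$-th column of a matrix $U$, and $\|U\|_{1,1}=\max_j\|U_j\|_1$ for its $\ell_1$ induced norm. Given $X\in\mathbb R^{n\times m}$ and $\lambda>0$, we want to compute
\begin{equation}\label{eq:prox}
 \Ua=\operatorname*{argmin}_{U\in\mathbb R^{n\times m}}\ \|U\|_{1,1}+\frac1{2\lambda}\|U-X\|_F^2 .
\end{equation}
The solution is described by the \emph{slack variable} $\ta=\|\Ua\|_{1,1}$ and the \emph{thresholds} $\tha_j=\|X_j-\Ua_j\|_\infty$. Its entries are
\begin{equation}\label{eq:soft}
 u^\ast_{ij}=S_{\tha_j}(x_{ij}),\qquad S_\theta(x)=\operatorname{sign}(x)\,[\,|x|-\theta\,]^+ .
\end{equation}
The main result of Cohen~\cite[Corollary~1 and Proposition~4]{Cohen} is an algorithm, nearly linear in $nm$, that returns $\ta$ and every $\tha_j$ (written $\lambda\nu_j^\ast$ there) within $\delta$. By~\eqref{eq:soft}, each $u^\ast_{ij}$ is then obtained within $\delta$ from $x_{ij}$ alone.

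We reach the same guarantee at sublinear cost on a quantum computer, and we prove that this cost is optimal. We assume $|x_{ij}|\le1$ throughout. A general input is reduced to this case by dividing $X$, $\lambda$ and $\delta$ by $\max_{ij}|x_{ij}|$. A tilde hides powers of $\log(nm)$.

\begin{theorem}\label{thm}
Let $n\ge1$, $m\ge2$ and $0<\delta\le1/10$. The worst-case number of quantum queries to $X\in[-1,1]^{n\times m}$ needed to succeed with probability $2/3$ is as follows.
\begin{enumerate}
\item[(a)] In the worst case over $\lambda$, it is $\Tht(\min\{nm,T\})$, with $T$ given by the table.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Quantity to compute within $\delta$ & $T$\\
\midrule
(T1) & one prescribed entry of $\Ua$ & $\sqrt{nm/\delta}$\\
(T2) & the slack variable $\ta$ & $n\sqrt{m/\delta}$\\
(T3) & all thresholds $\tha_1,\dots,\tha_m$ & $m\sqrt{n/\delta}$\\
 & (T2) and (T3) together, as in~\cite{Cohen} & $\sqrt{nm(n+m)/\delta}$\\
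\bottomrule
\end{tabular}
\end{center}
A classical randomized algorithm needs $\Omega(nm)$ queries for each of these tasks.
\item[(b)] For each fixed $\lambda$ with $\max\{10\delta,1/n\}\le\lambda\le m/2$, task (T3) takes
\[
 \Tht\Big(\sqrt{nm\,\min\{n,1/\delta\}\,\min\{m,\lambda/\delta\}}\Big)\ \text{queries.}
\]
\item[(c)] Let $m\le s\le nm$. If $\Ua$ has at most $s$ nonzero entries, computing it exactly takes $\Tht(\sqrt{nms})$ queries.
\end{enumerate}
The lower bounds hold without logarithmic loss.
\end{theorem}

For a square matrix at fixed precision, the cost $n^2$ thus falls to $\Ot(n^{3/2})$ for Cohen's guarantee and to $\Ot(n)$ for one entry. Transposing $X$ gives the same results for the $\ell_\infty$ induced norm.

\subsection{Reminders}

\subsubsection{Classical algorithms}
By Moreau's identity, $X-\Ua$ is the projection of $X$ on the ball $\{Y:\sum_j\|Y_j\|_\infty\le\lambda\}$, and most of the literature treats the problem in that form. Quattoni et al.~\cite{Quattoni} solve it in $\mathcal O(nm\log(nm))$ operations by sorting. Newton, active-set and heap methods are given in~\cite{Chau,Bejar,Perez}. The best known bound is due to Condat~\cite{Condat}, who computes the exact solution in $\mathcal O(nm)$ operations. All these methods read the whole matrix, and we know of no earlier sublinear algorithm for~\eqref{eq:prox}.

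Reading the matrix gives the term $nm$ in Theorem~\ref{thm}. For the upper bounds we may therefore assume $\delta\ge1/(nm)$. Every precision used below is then at least $(nm)^{-\mathcal O(1)}$.

\subsubsection{Quantum queries}\label{sec:quantum}
The entries of $X$ are fixed-point numbers, and a query is the unitary $|i,j,z\rangle\mapsto|i,j,z\oplus x_{ij}\rangle$. A \emph{subroutine} is a circuit that takes an index $j\le N$, leaves it unchanged, and produces a possibly random output. Its measurements are deferred, so it can be run in superposition and backwards. Each such use is a \emph{call}.

We need two standard tools. Each fails with probability at most $\rho=(nm)^{-C}$, where the constant $C$ is as large as we like.

\begin{lemma}[Estimation]\label{lem:est}
Let a subroutine output $V_j\in[0,B]$ on index $j\le N$, and let $\mu=\sum_j\E V_j$. For $\alpha>0$ and $0<\eta\le1$, one finds $\hat\mu$ with $|\hat\mu-\mu|\le\alpha+\eta\mu$ in $\Ot\big(1+\sqrt{NB/(\alpha\eta)}\big)$ calls.
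\end{lemma}
\begin{proof}
Run the subroutine on a uniform index and accept with probability $V_j/B$. The acceptance probability is $p=\mu/(NB)$. With $\mathcal O(M)$ calls, amplitude estimation~\cite[Theorem~12]{BHMT} returns $p$ within $2\pi\sqrt p/M+\pi^2/M^2$, with probability at least $8/\pi^2$. Put $z=\pi\sqrt{NB}/M$. The error on $\mu$ is at most $2z\sqrt\mu+z^2\le\eta\mu+2z^2/\eta$. Choose $M$ so that $2z^2\le\alpha\eta$, and take the median of $\mathcal O(\log(1/\rho))$ runs.
\end{proof}

\begin{lemma}[Listing]\label{lem:list}
Let a subroutine accept index $j\le N$ with probability $p_j$, and let $K\ge\max\{1,\sum_jp_j\}$ be given. In $\Ot(\sqrt{N\min\{N,K\}})$ calls one finds a set of size $\Ot(\min\{N,K\})$ that contains every $j$ with $p_j=1$.
\end{lemma}
\begin{proof}
If $K\ge N$, return all indices. Otherwise write $\sum_jp_j/N=\sin^2\varphi$ with $0\le\varphi\le\pi/2$. We may assume $\varphi>0$. Let $r$ be the largest odd integer not above $\sqrt{N/K}$. Then $r\ge\frac13\sqrt{N/K}$ and $r\varphi\le\pi/2$.

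Run the subroutine on a uniform index and apply $(r-1)/2$ rounds of amplitude amplification. This multiplies the accepting part of the state by $\sin(r\varphi)/\sin\varphi\ge2r/\pi$~\cite{BHMT}. A measurement then shows a given $j$ with $p_j=1$ with probability at least $4r^2/(\pi^2N)\ge1/(23K)$. Collect the results of $\lceil23K\ln(N/\rho)\rceil$ runs.
\end{proof}

Suppose a subroutine gives a wrong output with probability at most $\rho$ on each index. Its unitary is then within $2\sqrt\rho$, in operator norm, of one that is never wrong. To see this, compose it, for each index, with the plane rotation that sends the output state to its normalized correct part. Making this replacement in $R$ calls changes any probability by $\mathcal O(R\sqrt\rho)$. Our algorithms make polynomially many calls, so for large $C$ the change is negligible, as is the union bound over all uses of the two lemmas. In the proofs we therefore treat subroutines and lemmas as never failing. Their outputs remain random.

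\subsection{A remark on the origin of the proof}

The outer loop is Cohen's bisection on the slack variable. Two other known ideas are used.

The first is to compute a sum by listing its large terms and estimating the rest. It appears in Heinrich and Novak~\cite{HN}. Van Apeldoorn, Gribling and Nieuwboer~\cite{AGN} use it to add $N$ nonnegative numbers with relative error $\delta$ in $\mathcal O(\sqrt{N/\delta})$ queries. Lemma~\ref{lem:list} and our routine for one column are variants of their procedures.

The second is the telescoping sum of multilevel Monte Carlo~\cite{Giles}. Quantum versions are given in~\cite{An} and, for nested expectations, in~\cite{BHSW,SWB}. The latter reach additive error $\varepsilon$ at a cost of about $1/\varepsilon$, up to logarithms.

Applying~\cite{AGN} to every column inside the bisection costs $\Ot(m\sqrt{n/\delta})$. This settles (T3) in the worst case, but not (T1), (T2) or part~(b). Applying it a second time, across the columns, multiplies two precision factors. The new step is Proposition~\ref{prop:compare}, which gains the square root in $m$ and pays for the precision only once.

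\section{Optimality conditions}

For $\theta\ge0$ and $t\ge0$, define
\[
 f_j(\theta)=\sum_{i\le n}[\,|x_{ij}|-\theta\,]^+,\qquad
 \theta_j(t)=\min\{\theta\ge0:\ f_j(\theta)\le t\},\qquad
 \Lambda(t)=\sum_{j\le m}\theta_j(t).
\]
The function $f_j$ is nonincreasing and $n$-Lipschitz, and $f_j(1)=0$. Hence $0\le\theta_j(t)\le1$ and
\begin{equation}\label{eq:inverse}
 \theta\ge\theta_j(t)\iff f_j(\theta)\le t .
\end{equation}
The Karush--Kuhn--Tucker conditions of~\eqref{eq:prox} give~\eqref{eq:soft} with
\begin{equation}\label{eq:kkt}
 \ta=\min\{t\ge0:\ \Lambda(t)\le\lambda\},\qquad \tha_j=\theta_j(\ta),
\end{equation}
see~\cite[Section~2 and Proposition~5]{Cohen} or~\cite[Proposition~1]{Condat}. In particular $\sum_j\tha_j\le\lambda$, with equality if $\ta>0$.

\paragraph{Brackets.}
A threshold is expensive to compute exactly. It will be useful to measure its error on the argument $t$. For $0\le a<b$, call a number $Z$ an \emph{$[a,b]$-bracket} for column $j$ if
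\[
 \theta_j(b)\le Z\le\theta_j(a).
\]

\section{Algorithm description}

\subsection{Design}

There are three procedures. $\textsc{Column}(j,a,b)$ returns an $[a,b]$-bracket for column $j$ and is described in Section~\ref{sec:column}. $\textsc{Compare}(t,\Delta)$ returns one of the two statements ``$\ta>t$'' and ``$\ta\le t+7\Delta$'', and the statement it returns is true. Algorithm~\ref{alg:main} uses these answers to narrow an interval around $\ta$.

\begin{algorithm}[ht]
\caption{Locating $\ta$, with precision $0<\varepsilon\le1$}\label{alg:main}
\begin{enumerate}
\item Set $t_{\min}=0$ and $t_{\max}=n$.
\item While $t_{\max}-t_{\min}>\varepsilon\max\{1,t_{\min}\}$, put $\Delta=(t_{\max}-t_{\min})/16$ and $t=t_{\min}+4\Delta$, and run $\textsc{Compare}(t,\Delta)$. If it answers ``$\ta>t$'', set $t_{\min}=t$. Otherwise set $t_{\max}=t+7\Delta$.
\item Output $a=t_{\min}$ and $b=a+\varepsilon\max\{1,a\}$.
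\item For each requested column $j$, output $\hat\theta_j=\textsc{Column}(j,a,b)$.
\end{enumerate}
\end{algorithm}

By~\eqref{eq:kkt}, \textsc{Compare} should test a sum of $m$ narrow brackets against $\lambda$. It writes each narrow bracket as a telescoping sum of differences between brackets of widths $2^k\Delta$ and $2^{k+1}\Delta$. Step~1 finds a scale $B$ such that an error of a small fraction of $B$ is harmless. By convexity, the differences at level $k$ add up to $\mathcal O(2^kB)$. Only $\mathcal O(2^k)$ of them can exceed $B$, and Step~2 lists those columns.

The listed differences cannot simply be evaluated and added. Brackets are random, so a sampled value at one level would not cancel an expectation at the next. Step~3 therefore \emph{freezes} each listed column, at the narrowest level where it was listed. One sample is stored and replaces the bracket at that level and at all wider ones. The sum then telescopes exactly, and no difference exceeds $B$.

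\begin{algorithm}[ht]
\caption{$\textsc{Compare}(t,\Delta)$, for $0\le t\le n$ and $0<\Delta\le n$}\label{alg:compare}
Put $s_k=t+(2^k-1)\Delta$, $L=\lceil\log_2(n/\Delta)\rceil+3$ and $\gamma=1/400$. Each occurrence of $Z_{j,k}$ is a new run of $\textsc{Column}(j,s_k,s_{k+1})$ if $k<L$, and is $0$ if $k\ge L$.
\begin{enumerate}
\item \emph{Scale.} For $B=\Delta/n,\ 2\Delta/n,\ 4\Delta/n,\dots$, estimate
\[
 g(B)=\sum_j\E\min\{Z_{j,0}-Z_{j,2},\,B\}
\]
by Lemma~\ref{lem:est} with $\alpha=B/8$ and $\eta=1/2$. Keep the first $B$ whose estimate is below $B/4$. If $B=\Delta/n$, return ``$\ta\le t+7\Delta$''.
\item \emph{List.} For $2\le k<L$, apply Lemma~\ref{lem:list} with $K=2^{k+2}$ to the test $Z_{j,k-1}-Z_{j,k+2}>B$. Call the resulting set $H_k$.
\item \emph{Freeze.} For $j\in\bigcup_kH_k$, let $\kappa_j=\min\{k:j\in H_k\}$ and store one sample $z_j$ of $Z_{j,\kappa_j}$. For other $j$, let $\kappa_j=L$ and $z_j=0$. Define
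\[
 W_{j,k}=Z_{j,k}\ \text{ if }k<\kappa_j,\qquad W_{j,k}=z_j\ \text{ if }k\ge\kappa_j .
\]
\item \emph{Sum.} For $2\le k<L$, compute an estimate $\hat\mu_k$ of $\mu_k=\sum_j\E[W_{j,k}-W_{j,k+1}]$ by Lemma~\ref{lem:est}, with range $[0,B]$, $\alpha=\gamma B/(2L)$ and $\eta=\gamma/(2^{k+2}L)$.
\item \emph{Decide.} Let $\hat\Lambda=\sum_jz_j+\sum_k\hat\mu_k$. Return ``$\ta\le t+7\Delta$'' if $\hat\Lambda+\gamma B\le\lambda$, and ``$\ta>t$'' otherwise.
\end{enumerate}
\end{algorithm}

\subsection{Complexity}

Level $k$ of Algorithm~\ref{alg:compare} makes $\Ot(\sqrt{m2^k})$ calls to \textsc{Column}, each using $\Ot(\sqrt{n(1+t)/(2^k\Delta)})$ queries. The product does not depend on $k$. Since the bisection keeps $(1+t)/\Delta=\mathcal O(1/\varepsilon)$, locating $\ta$ costs $\Ot(\sqrt{nm/\varepsilon})$ queries. These counts are proved in the next section.

Theorem~\ref{thm} concerns queries, but Algorithms~\ref{alg:main}--\ref{alg:column} do little other work. \textsc{Column} consists of arithmetic, amplitude amplification and estimation, and sorting networks that remove repeated indices from its lists. Step~4 of \textsc{Compare} also reads in superposition the classical table of stored pairs $(\kappa_j,z_j)$. If such a lookup is charged like a query to $X$, and the inputs have polylogarithmic bit length, the number of gates obeys the same $\Ot$ bounds.

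\section{Proving the upper bounds}
The argument has five parts.
\begin{itemize}
\item Proposition~\ref{prop:shape} describes how the thresholds vary with $t$.
\item Proposition~\ref{prop:compare}, the main step, gives the correctness and cost of \textsc{Compare}.
\item Proposition~\ref{prop:precision} deduces the upper bounds of Theorem~\ref{thm}(a).
\item Proposition~\ref{prop:column} supplies \textsc{Column}. Its proof uses none of the other propositions.
\item Section~\ref{sec:refine} treats parts (b) and (c).
\end{itemize}

\subsection{Thresholds as functions of the slack variable}

\begin{proposition}\label{prop:shape}
Each $\theta_j$ is convex and nonincreasing, and vanishes on $[n,\infty)$. For $0\le t\le t'$,
\begin{align}
 \theta_j(t)-\theta_j(t')&\le\frac{t'-t}{\max\{1,t\}},\label{eq:upper}\\
 \Lambda(t)-\Lambda(t')&\ge\frac{t'-t}{n}\qquad\text{if }\Lambda(t')>0.\label{eq:lower}
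\end{align}
\end{proposition}
\begin{proof}
The value $f_j(\theta)$ is the maximum of $\sum_{i\in I}(|x_{ij}|-\theta)$ over all sets $I$ of rows. Thus~\eqref{eq:inverse} gives the known formula (see~\cite[Remark~1]{Condat})
\[
 \theta_j(t)=\max\Big\{0,\ \max_{I\ne\emptyset}\frac{\sum_{i\in I}|x_{ij}|-t}{\#I}\Big\}.
\]
This proves the first sentence. If $\theta_j(t)=0$, then~\eqref{eq:upper} is clear. Otherwise a maximizing set at $t$ satisfies $\#I\ge\sum_{i\in I}|x_{ij}|>t$, and using the same set at $t'$ gives~\eqref{eq:upper}. For~\eqref{eq:lower}, take $j$ with $\theta_j(t')>0$ and use at $t$ a set that is maximizing at $t'$. It has at most $n$ elements.
\end{proof}

\subsection{Locating the optimal slack variable}

\begin{proposition}\label{prop:compare}
$\textsc{Compare}(t,\Delta)$ returns a true statement and uses $\Ot\big(\sqrt{nm(1+t)/\Delta}\big)$ queries.
\end{proposition}
\begin{proof}
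Since $s_L\ge n$, the value $0$ is a valid bracket at levels $k\ge L$. By Proposition~\ref{prop:column}, we therefore have for all $k\ge0$
\begin{equation}\label{eq:bracket}
 \theta_j(s_{k+1})\le Z_{j,k}\le\theta_j(s_k).
\end{equation}
Let $D_k=\Lambda(s_k)-\Lambda(s_{k+1})$. The interval $[s_k,s_{k+1}]$ has length $2^k\Delta$, and $\Lambda$ is convex and nonincreasing. Hence
\begin{equation}\label{eq:doubling}
 0\le D_{k+1}\le2D_k .
\end{equation}

\underline{Step 1.} By~\eqref{eq:bracket}, $Z_{j,0}-Z_{j,2}$ lies between $\theta_j(s_1)-\theta_j(s_2)$ and $\theta_j(s_0)-\theta_j(s_3)$. Summing over $j$ gives, for every $B$,
\begin{equation}\label{eq:g}
 \min\{D_1,B\}\le g(B)\le D_0+D_1+D_2\le7D_0 .
\end{equation}
Also $g(B)\le m$, so the search stops at the latest when $B>12m$, and can be cut off there.

For the value kept, $g(B)/2-B/8<B/4$. Thus $g(B)<B$, and~\eqref{eq:g} gives $D_1<B$. If $B=\Delta/n$, then~\eqref{eq:lower} forces $\Lambda(s_2)=0$. In that case $\ta\le s_2\le t+7\Delta$, and the answer is true.

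Otherwise $B/2$ was tried and rejected, so $B/8\le B/16+\frac32g(B/2)$, that is, $g(B/2)\ge B/24$. With~\eqref{eq:doubling} and~\eqref{eq:g}, we obtain
\begin{equation}\label{eq:scale}
 D_0\ge B/168,\qquad D_k\le2^{k-1}B\quad(k\ge1).
\end{equation}

\underline{Step 2.} Column $j$ can pass the test at level $k$ only if $\theta_j(s_{k-1})-\theta_j(s_{k+3})>B$. By~\eqref{eq:scale}, the number of such columns is at most
\[
 (D_{k-1}+D_k+D_{k+1}+D_{k+2})/B\le15\cdot2^{k-2}\le2^{k+2},
\]
so Lemma~\ref{lem:list} applies. Column $j$ passes with certainty if $\theta_j(s_k)-\theta_j(s_{k+2})>B$. Therefore
\begin{equation}\label{eq:light}
 j\notin H_k\ \Longrightarrow\ \theta_j(s_k)-\theta_j(s_{k+2})\le B .
\end{equation}

\underline{Steps 3 and 4.} Condition on the sets $H_k$ and on the stored values. From now on, expectations refer only to new runs of \textsc{Column}. Let $2\le k<L$. If $k\ge\kappa_j$, then $W_{j,k}-W_{j,k+1}=0$. If $k<\kappa_j$, then $j\notin H_k$ and $W_{j,k}$ satisfies~\eqref{eq:bracket} at level $k$. Moreover $W_{j,k+1}$ satisfies~\eqref{eq:bracket} at level $k+1$, because it is either a new run or the value $z_j$ with $\kappa_j=k+1$. By~\eqref{eq:light},
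\[
 0\le W_{j,k}-W_{j,k+1}\le\theta_j(s_k)-\theta_j(s_{k+2})\le B .
\]
All differences thus lie in $[0,B]$, and $\mu_k\le D_k+D_{k+1}\le2^{k+1}B$. Lemma~\ref{lem:est} gives $|\hat\mu_k-\mu_k|\le\gamma B/L$.

\underline{Step 5.} Since $W_{j,L}=z_j$ for every $j$, the sum telescopes:
\[
 \sum_jz_j+\sum_{k=2}^{L-1}\mu_k=\sum_j\E W_{j,2}.
\]
As $\kappa_j\ge2$, each $W_{j,2}$ satisfies~\eqref{eq:bracket} at level $2$. Hence
\[
 \Lambda(s_3)-\gamma B\le\hat\Lambda\le\Lambda(s_2)+\gamma B .
\]
If $\hat\Lambda+\gamma B\le\lambda$, then $\Lambda(s_3)\le\lambda$, so $\ta\le s_3=t+7\Delta$. Otherwise $\Lambda(s_2)>\lambda-B/200$, and~\eqref{eq:scale} gives
\[
 \Lambda(t)\ge\Lambda(s_2)+D_0>\lambda-\frac B{200}+\frac B{168}>\lambda ,
\]
so $\ta>t$. Either answer is true.

\underline{Cost.} For $k<L$, the interval defining $Z_{j,k}$ has width $w=2^k\Delta\le8n$ and right end $s_{k+1}\le t+2w$. Thus $s_{k+1}\min\{1,w\}\le(t+2)w$. By Proposition~\ref{prop:column}, one run of $Z_{j,k}$ costs $\Ot(c_k)$ queries, where
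\[
 c_k=\sqrt{\frac{n(1+t)}{2^k\Delta}} .
\]
Step~1 tries logarithmically many values of $B$, each at cost $\Ot(\sqrt m\,c_0)$. At level $k$, Steps~2 and~4 make $\Ot(\sqrt{m2^k})$ calls, and Step~3 makes at most $\#H_k=\Ot(\min\{m,2^k\})\le\Ot(\sqrt{m2^k})$ calls. These calls involve only levels $k-1$ to $k+2$, so each costs $\Ot(c_k)$. Every level therefore costs $\Ot(\sqrt{nm(1+t)/\Delta})$, and there are fewer than $L=\Ot(1)$ levels.
\end{proof}

\subsection{Precision of the output}

\begin{proposition}\label{prop:precision}
Steps 1--3 of Algorithm~\ref{alg:main} use $\Ot(\sqrt{nm/\varepsilon})$ queries and return $a\le\ta\le b$. Every $[a,b]$-bracket for column $j$ is within $\varepsilon$ of $\tha_j$. Step~4 uses $\Ot(\sqrt{n/\varepsilon})$ queries per column.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:compare}, $\ta$ stays in $[t_{\min},t_{\max}]$, and at the end $t_{\max}\le b$. Each iteration multiplies the length of this interval by $3/4$ or $11/16$, so there are $\mathcal O(1+\log(n/\varepsilon))$ iterations. In each of them,
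\[
 \frac{1+t}{\Delta}=4+\frac{16(1+t_{\min})}{t_{\max}-t_{\min}}\le4+\frac{32}\varepsilon ,
\]
which gives the first bound. Both $\tha_j$ and any $[a,b]$-bracket lie in $[\theta_j(b),\theta_j(a)]$. By~\eqref{eq:upper}, this interval has length at most $\varepsilon$. The last bound follows from Proposition~\ref{prop:column}, because $b/(b-a)\le1+1/\varepsilon$.
\end{proof}

The upper bounds of Theorem~\ref{thm}(a) follow. For (T1), take $\varepsilon=\delta$, request one column and apply~\eqref{eq:soft}, which is $1$-Lipschitz in the threshold. For (T3), take $\varepsilon=\delta$ and request all columns. For (T2), take $\varepsilon=\delta/n$ and output $a$. Then $b-a\le\delta$, since $a\le n$.

\subsection{Computing a bracket for one column}\label{sec:column}

\begin{algorithm}[ht]
\caption{$\textsc{Column}(j,a,b)$, with $w=b-a$ and $B=\min\{1,w\}$}\label{alg:column}
Start from $[\theta^-,\theta^+]=[0,1]$. Repeat the following until $\theta^+-\theta^-\le w/(2n)$, then return $\theta^-$.
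\begin{enumerate}
\item Let $\theta$ be the midpoint, and write $v_i=[\,|x_{ij}|-\theta\,]^+$.
\item Estimate $\mu=\sum_i\min\{v_i,B\}$ by Lemma~\ref{lem:est} with $\alpha=w/8$ and $\eta=w/(32b)$. If $\hat\mu>2b$, set $\theta^-=\theta$ and start the next iteration.
\item If $w\ge1$, let $H=\emptyset$. Otherwise get $H$ from Lemma~\ref{lem:list} with the test $v_i>B$ and $K=3b/w$.
\item If $\hat\mu+\sum_{i\in H}[v_i-B]^+\ge a+w/4$, set $\theta^-=\theta$. Otherwise set $\theta^+=\theta$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:column}
Algorithm~\ref{alg:column} returns an $[a,b]$-bracket for column $j$ with $\Ot\big(1+\sqrt{nb\min\{1,w\}}/w\big)$ queries.
\end{proposition}
\begin{proof}
We show that the following properties hold throughout:
\[
 \theta^-=0\ \text{ or }\ f_j(\theta^-)>a,\qquad\text{and}\qquad f_j(\theta^+)\le a+w/2 .
\]
They hold initially because $f_j(1)=0$. Since $w\le b$, Step~2 has error at most $b/8+\mu/32$. If $\hat\mu>2b$, then $f_j(\theta)\ge\mu>b>a$, as required.

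Otherwise $\mu\le3b$, and so $|\hat\mu-\mu|\le w/8+3w/32<w/4$. If $w\ge1$, no $v_i$ exceeds $B$. If $w<1$, at most $\mu/B\le3b/w$ of them do, and $H$ contains them all. In both cases the quantity in Step~4 differs from $f_j(\theta)$ by less than $w/4$, so the properties are preserved.

At the end, the first property and~\eqref{eq:inverse} give $\theta^-\le\theta_j(a)$. Since $f_j$ is $n$-Lipschitz, the second gives $f_j(\theta^-)\le a+w=b$, that is, $\theta^-\ge\theta_j(b)$.

There are logarithmically many iterations. Step~2 costs $\Ot(1+\sqrt{nbB}/w)$ queries. Steps~3 and~4 make queries only when $B=w$, and then cost $\Ot(\sqrt{nb/w})$, which is the same bound.
\end{proof}

\subsection{Small regularization and sparse solutions}\label{sec:refine}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm}(b)]
Let $P=\min\{n,1/\delta\}\min\{m,\lambda/\delta\}$. If $P=nm$, read the matrix. Otherwise the assumptions on $\lambda$ give $P\ge1/\delta$, so we can afford Steps 1--3 of Algorithm~\ref{alg:main} with $\varepsilon=\delta/3$. An $[a,b]$-bracket $\hat\theta_j$ then costs $\Ot(\min\{n,\sqrt{n/\delta}\})$ queries, since we may also read the column and output $\theta_j(a)$.

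Consider the test $\hat\theta_j>2\delta/3$. It accepts with certainty when $\tha_j>\delta$. It can accept only when $\tha_j>\delta/3$, which holds for at most $3\lambda/\delta$ columns. Apply Lemma~\ref{lem:list} with $K=3\lambda/\delta$. Output a bracket for each listed column and $0$ for the others. This takes $\Ot(\sqrt{m\min\{m,\lambda/\delta\}})$ calls, hence $\Ot(\sqrt{nmP})$ queries.
\end{proof}

For part (c) we uncover the breakpoints of $\Lambda$ only as they are needed, as the heap method of~\cite{Perez} does. We use the fact that the $l$ largest of $n$ numbers can be found with $\mathcal O(\sqrt{nl})$ queries and bounded error~\cite{DHHM}. Keeping the $l$ largest over logarithmically many runs makes the error negligible.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm}(c)]
Maintain the $l_j$ entries of largest magnitude in each column, starting from $l_j=1$. Let $y_j$ be the smallest of their magnitudes. Call column $j$ \emph{open} if $l_j<n$ and $y_j>0$. Any other column is known entirely, so we are done if no column is open. In an open column, the known entries determine $f_j$ on $[y_j,\infty)$, and hence $\theta_j(t)\ge y_j$ for all $t\le f_j(y_j)$.

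Choose the open column $j$ that minimizes $\tau=f_j(y_j)$. Then $\Lambda$ is known on $[0,\tau]$. If $\Lambda(\tau)\le\lambda$, we obtain $\ta$ and all thresholds exactly, and every entry above its threshold is already known. Otherwise $\ta>f_j(y_j)$, so $\tha_j<y_j$ by continuity of $f_j$. In that case $l_j$ is at most the number $k_j$ of nonzero entries of $\Ua_j$. We replace $l_j$ by $\min\{2l_j,n\}$ and repeat.

We always have $l_j\le\max\{1,2k_j\}$. By the Cauchy--Schwarz inequality, the total cost is $\sum_j\Ot(\sqrt{n(1+k_j)})\le\Ot(\sqrt{nm(m+s)})=\Ot(\sqrt{nms})$.
\end{proof}

\section{Proving the lower bounds}

All the lower bounds come from one family of matrices. It nests two copies of the usual hard instance for quantum counting~\cite{NW}.

Fix integers $1\le h\le\lceil n/2\rceil$ and $1\le q\le m/2$. Call a $0/1$ column \emph{long} if it has $h$ ones, and \emph{short} if it has $h-1$. Let $\mathcal F_c$ be the set of matrices with $c$ long and $m-c$ short columns whose first column is long, with its ones in the first $h$ rows.

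\begin{proposition}\label{prop:hard}
Distinguishing $\mathcal F_q$ from $\mathcal F_{q+1}$ with probability $2/3$ takes $\Omega(\sqrt{nm\,qh})$ quantum queries and $\Omega(nm)$ classical queries.
\end{proposition}
\begin{proof}
We use the following case of Ambainis's adversary theorem~\cite{Ambainis}. Take two disjoint sets of bit strings. If each string of the first has at least $d$ neighbors at Hamming distance one in the second, and each string of the second has at least $d'$ such neighbors in the first, then distinguishing the sets takes $\Omega(\sqrt{dd'})$ quantum queries.

In $\mathcal F_q$, any zero of a short column can be flipped, so $d=(m-q)(n-h+1)\ge nm/4$. In $\mathcal F_{q+1}$, any one of a long column other than the first can be flipped, so $d'=qh$.

On a fixed matrix of $\mathcal F_q$, a classical algorithm must read each of these $d$ entries with probability at least $1/3$, since flipping the entry changes the answer. It therefore makes at least $nm/12$ queries on average.
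\end{proof}

A long column has $\theta_j(t)=[1-t/h]^+$. A short column has $\theta_j(t)=[1-t/(h-1)]^+$, or $0$ if $h=1$. Put $R=\lfloor1/(10\delta)\rfloor\ge1$. We now choose $h$, $q$ and $\lambda$ so that each task distinguishes $\mathcal F_q$ from $\mathcal F_{q+1}$.

\paragraph{Tasks (T1) and (T2).}
Let $\lambda=q/h$ and $X\in\mathcal F_c$ with $c\in\{q,q+1\}$. On $[h-1,h]$ we have $\Lambda(t)=c(h-t)/h$. By~\eqref{eq:kkt} and~\eqref{eq:lower},
\[
 \ta=h-q/c,\qquad u^\ast_{11}=\ta/h .
\]
The two values of $\ta$ differ by $1/(q+1)\ge1/(2q)$, and those of $u^\ast_{11}$ by at least $1/(2qh)$.

For (T2), take $h=\lceil n/2\rceil$ and $q=\min\{\lfloor m/2\rfloor,R\}$. The gap in $\ta$ is at least $5\delta$, and Proposition~\ref{prop:hard} gives $\Omega(\min\{nm,n\sqrt{m/\delta}\})$.

For (T1), take $h=\min\{\lceil n/2\rceil,R\}$ and $q=\min\{\lfloor m/2\rfloor,\lfloor R/h\rfloor\}$. Then $qh\le R$, so the gap in $u^\ast_{11}$ is at least $5\delta$. If $q=\lfloor R/h\rfloor$, then $qh\ge R/2$. Otherwise $q=\lfloor m/2\rfloor$ and $h<R$, so $h=\lceil n/2\rceil$ and $qh\ge nm/6$. This gives $\Omega(\min\{nm,\sqrt{nm/\delta}\})$. Permuting rows and columns moves the argument to any other entry.

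\paragraph{Task (T3) and part (b).}
Let $10\delta\le\lambda\le m/2$, $h=\min\{\lceil n/2\rceil,R\}$ and $q=\min\{\lfloor m/2\rfloor,\lfloor\lambda/(10\delta)\rfloor\}$. We claim that for $X\in\mathcal F_c$ with $c\in\{q,q+1\}$, the threshold of a long column exceeds that of a short column by at least $5\delta$.

If $\ta\ge h-1$, short columns have threshold $0$. Long columns then have threshold $\min\{1,\lambda/c\}$, which is at least $5\delta$ because $c\le2q$. If $\ta<h-1$, every threshold is at least $1-\ta/(h-1)$. Their sum is at most $\lambda\le m/2$, so $\ta\ge(h-1)/2$. The difference is then $\ta/(h(h-1))\ge1/(2h)\ge5\delta$.

Given all thresholds within $\delta$, column $j$ is therefore long exactly when $\hat\theta_1-\hat\theta_j\le2\delta$. This reveals $c$, and Proposition~\ref{prop:hard} gives the lower bound of part~(b). The choice $\lambda=m/2$ gives the bound for (T3). The last row of the table is, up to a constant, the larger of the bounds for (T2) and (T3).

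\paragraph{Part (c).}
Take $h=\min\{\lceil n/2\rceil,\lfloor s/m\rfloor\}$, $q=\lfloor m/2\rfloor$ and $\lambda=1/2$. All thresholds are at most $1/2$, so $\Ua$ has the same support as $X$. This support has at most $mh\le s$ elements and reveals $c$. Since $qh\ge s/6$, the bound is $\Omega(\sqrt{nms})$.

Each of these reductions also transfers the classical bound of Proposition~\ref{prop:hard}. This completes the proof of Theorem~\ref{thm}.

\section{Discussion}

\subsection{Scope}
The speedup needs quantum query access to $X$, and it needs an output shorter than the matrix, since writing a dense $\Ua$ takes $nm$ steps on any machine. A short output alone does not explain the gain, because the classical lower bound holds for the same tasks.

The number $a$ found in $\Ot(\sqrt{nm/\delta})$ queries serves all entries at once. Since $\theta_j(a)$ is an $[a,b]$-bracket, projecting each column of $X$ separately on the $\ell_1$ ball of radius $a$ gives $\Ua$ within $\delta$ in every entry. The same then holds for $X-\Ua$, the projection studied in~\cite{Quattoni,Condat}.

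\subsection{Dependence on the precision}
The cost of the classical bisection is logarithmic in $1/\delta$, while ours grows like $1/\sqrt\delta$ until it reaches $nm$. The lower bounds show that this cannot be avoided. Linear cost is optimal, even for quantum algorithms, once $\delta\le1/\min\{n,m\}$ for Cohen's full guarantee, and once $\delta\le1/(nm)$ for a single entry. We have not optimized the logarithmic factors, and we do not know whether they can be removed.

\end{document}
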